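# The Price of Invisible In-Edges: A Sharp Threshold for Crawling Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler on a directed network often sees the edges that leave a node but not those that enter it. We determine what this costs on networks with $n$ nodes, bounded out-degree and in-degree at most $D$. Every property that can be tested with a constant number of queries when in-edges are visible can be tested with $n^{1-\Omega(1/D)}$ queries when they are not. Conversely, some such property requires $n^{1-O(1/D)}$ queries, even with two-sided error. A general sublinear conversion between the two scenarios therefore exists if and only if $D=o(\log n)$. At logarithmic in-degree, hiding the in-edges can raise the cost from a constant to a constant fraction of the network. Last, we show that this barrier does not apply to estimation. For arbitrary in-degrees, every characteristic that is robust to edge changes and can be estimated with a constant number of in- and out-edge queries can be estimated with $O(n/\log n)$ out-edge queries, and this order is optimal.

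## 1. Introduction

Large directed networks are usually studied through a limited number of queries, and what a query reveals depends on the network. A social platform may list both the followers of a user and the accounts that the user follows. A web page shows only the links that leave it. Murai et al. [2017] call these the scenarios of visible and invisible in-edges, and they design a random walk sampler, DUFS, that runs in both. In the second scenario they confine their evaluation to out-degrees. Their reason is an earlier Cramér–Rao bound, which rules out useful unbiased estimates of a heavy-tailed in-degree distribution unless half of the edges are sampled [Murai et al. 2013].

This raises a general question. *If a constant number of queries settles a question about a network when in-edges are visible, is a vanishing fraction of the network enough when they are not?*

Two provisos exclude trivial answers. First, out-degrees must be bounded, since otherwise one unseen node can supply an in-edge to every other node. Second, the task must tolerate a small fraction of wrong edges, since otherwise the parity of a hub's in-degree is already a counterexample. Property testing formalizes the second proviso.

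Czumaj, Peng and Sohler [2016] proved that the answer is yes when in-degrees are also bounded by a constant. Peng and Wang [2023] showed that the exponent of their conversion cannot be bounded away from one. Networks of practical interest have hubs, however. For unbounded in-degree we know of no general conversion. The strongest two-sided separation we know is a constant against $n/\log n$, which comes from counting distinct elements [Valiant and Valiant 2011].

In this work we answer the question for every bound on the in-degree.

**Contributions.**

1. *A conversion for in-degree $o(\log n)$.* Any crawler that makes $k$ queries with visible in-edges can be simulated with $O(n^{1-1/(2k(D+1))})$ out-edge queries (Theorem 4.1). For constant $D$, the previous bound was $n^{1-D^{-\Theta(k)}}$.

2. *A matching lower bound and a maximal separation.* We construct a property that is testable with $O(1/\epsilon)$ queries when in-edges are visible. It needs $\Omega(n^{1-8/D})$ queries when they are not, for a fixed $\epsilon$ and out-degree four (Theorem 5.1). For $D\ge\log n$ this is $\Omega(n)$, so the theorem of Czumaj, Peng and Sohler does not extend to unbounded in-degree. This is our main result.

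3. *An optimal conversion for estimation.* For robust characteristics, $O(n/\log n)$ out-edge queries suffice whatever the in-degrees are. This holds even if the original crawler reads exact in-degrees (Theorem 6.1).

**Outline.** Section 2 fixes terminology, and Section 3 reviews the weighting used in both upper bounds. Section 4 gives the conversion for small in-degree. Sections 5 and 6 contain the results on testing and on estimation. Sections 7 and 8 present related work and conclusions. The appendix proves Theorem 6.1.

## 2. Terminology Setting

A network is a directed graph $G=(V,E)$ on a known set of $n$ nodes, without loops or parallel edges. We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighbors of $v$, and $\deg^-(v)=|N^-(v)|$. A *sink* is a node without out-edges. The class $\mathcal G(n,d,D)$ contains the networks with out-degree at most $d$ and in-degree at most $D$, where $1\le d\le D$. Taking $D=n$ leaves in-degrees unrestricted. Our upper bounds allow node labels, which are returned together with $N^+(v)$. The lower bounds use no labels.

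The *distance* between two networks on $V$ is the number of edges present in exactly one of them. A *property* is a set of networks closed under isomorphism. A network is *$\epsilon$-far* from a property if its distance from every network of the class having the property exceeds $\epsilon n$. An *$\epsilon$-tester* accepts networks with the property and rejects $\epsilon$-far ones, each with probability at least $2/3$.

### Input scenarios

With *invisible in-edges*, an algorithm may name any node $v$ and receive $N^+(v)$. We call this an *out-query*.

With *visible in-edges*, a *$k$-query crawler* performs at most $k$ of the following operations. A node is *seen* once it has appeared in an answer.

- *Jump:* obtain a uniformly random node.
- *Read:* obtain $N^+(v)$ for a seen node $v$.
- *Degree:* obtain $\deg^-(v)$ for a seen node $v$.
- *In-step:* obtain the next in-neighbor of a seen node $v$, in a uniformly random order, or learn that none is left.

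A *whole-list crawler* is stronger. Each of its $k$ queries goes to a uniformly random node or a seen node $v$, and returns both $N^+(v)$ and $N^-(v)$. This is the first scenario of Murai et al. [2017].

A crawler $\mathcal A$ outputs a number in $[0,1]$, whose mean on $G$ is denoted by $\theta_{\mathcal A}(G)$. We assume it is defined on every sequence of answers, consistent or not.

These models cover the usual bidirectional testers, which may name arbitrary nodes and list positions. To see this, rename the nodes and reorder the lists at random. A new name is then a uniformly random unseen node, and a jump can replace it. The acceptance probability changes by $O(k^2d/n)$, or by $O(k^2D/n)$ for whole lists.

## 3. Background

A *$p$-sample* is a set $S\subseteq V$ containing each node independently with probability $p$. Querying $S$ reveals $N^-(v)\cap X$ for every node $v$ and every $X\subseteq S$. We can thus run a crawler on any thinning of the sample, and we wish to infer its behavior on the full network.

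For $f:2^V\to[0,1]$, $J\subseteq V$ and $s\in\mathbb C$, define
$$F_J(s)=\sum_{X\subseteq J}f(X)\,s^{|X|}(1-s)^{|J\setminus X|}.$$
Averaging over the sample one node at a time gives
$$\mathbb E\,F_S(s)=F_V(ps),\qquad F_V(1)=f(V).\tag{1}$$
In particular, $F_S(1/p)$ is an unbiased estimator of $f(V)$. It is a form of the inverse-probability weighting of Horvitz and Thompson [1952].

Suppose that $f$ is computed by a decision tree whose *probes* ask whether a node is in $X$, with no node probed twice. Summing out the nodes that are not probed yields
$$F_J(s)=\sum_\lambda f(\lambda)\,s^{a(\lambda)}(1-s)^{b(\lambda)}.\tag{2}$$
Here $\lambda$ ranges over the leaves reached by subsets of $J$, and $a(\lambda)$ and $b(\lambda)$ count the nodes of $J$ found present and absent on the way to $\lambda$.

## 4. Simulating visible in-edges: a method for networks of small in-degree

Let $\mathcal A$ be a whole-list crawler, and let $\omega$ consist of its coins and its jump destinations $z_1,\dots,z_k$. Given $X\subseteq V$, run $\mathcal A$ with the following answers to a query at $v$. If $v\notin X$, stop and output $0$. Otherwise return $N^+(v)$ and $N^-(v)\cap X$.

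Let $f_\omega(X)$ be the output, and let $f=\mathbb E_\omega f_\omega$. Then $f(V)=\theta_{\mathcal A}(G)$. For $X\subseteq S$, the value $f(X)$ is determined by the out-queries to $S$. The method is to query a $p$-sample and return $F_S(1/p)$.

**Theorem 4.1.** *Let $\mathcal A$ be a $k$-query whole-list crawler, and put $K=k(D+1)$. On $\mathcal G(n,d,D)$, the value $\theta_{\mathcal A}(G)$ can be estimated within $\epsilon$, with probability at least $0.9$, using $O\big(n(\epsilon^2n)^{-1/(2K)}\big)$ out-queries.*

*Proof.* Let $F_{\omega,S}$ be the weighted sum formed from $f_\omega$ at $s=1/p$. The function $f_\omega$ has a decision tree of depth at most $K$. By (2) and induction on the depth,
$$|F_{\omega,S}|\le(|s|+|1-s|)^K\le(2/p)^K.$$

The tree probes only nodes within undirected distance $k$ of $z_1,\dots,z_k$. For two seeds $\omega$ and $\omega'$, the variables $F_{\omega,S}$ and $F_{\omega',S}$ are therefore independent unless some $z_i$ and $z'_j$ are within distance $2k$. For independent seeds, this has probability at most $2k^2(2D)^{2k}/n$. Hence
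$$\operatorname{Var}F_S(1/p)=\mathbb E_{\omega,\omega'}\operatorname{Cov}(F_{\omega,S},F_{\omega',S})\le\frac{2k^2(2D)^{2k}(2/p)^{2K}}{n}\le\frac{(8/p)^{2K}}n .$$

Take $p=8\,(20/(\epsilon^2n))^{1/(2K)}$. If $p\ge1$, query the whole network. Otherwise, by (1) and Chebyshev's inequality, the error exceeds $\epsilon$ with probability at most $0.05$. We give up if $|S|>20pn$, which also has probability at most $0.05$. ∎

Estimating an acceptance probability within $0.1$ converts a $k$-query tester into one that makes $O(n^{1-1/(2K)})$ out-queries. This is $o(n)$ whenever $kD=o(\log n)$.

## 5. Results on property testing

This section has four parts. We define a property and its tester, and then two random networks. Next we show that one of them is far from the property, and finally that out-queries cannot tell them apart.

**Theorem 5.1.** *There are absolute constants $D_0$ and $c>0$ with the following property. For every function $D=D(n)\ge D_0$, there is a property $\mathcal P$ of the networks in $\mathcal G(n,4,D)$ such that:*

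1. *for every $\epsilon>0$, some $O(1/\epsilon)$-query crawler is an $\epsilon$-tester for $\mathcal P$ and never rejects a network in $\mathcal P$;*
2. *for all large $n$, every $(1/3200)$-tester for $\mathcal P$ with invisible in-edges makes at least $c\,n^{1-8/D}$ out-queries.*

Our networks store a linear system over $\mathbb F_2$ together with a candidate solution. The solution is written in the parities of in-degrees, where a crawler with visible in-edges reads it directly.

The difficulty is to make the equations expensive to alter and still hard to see. An equation stored in a few edges is cheap to alter, while one stored in many copies appears in every sample. We therefore spread each right-hand side over many bits, mask those bits with a random key, and entrust the key to a single node that nothing points to.

Two kinds of variables then conceal the equations whose keys are found. Long variables have about $D$ hidden in-edges and are never exposed, but there is room for only about $n/D$ of them. Short variables are occasionally exposed, but they are plentiful.

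We may assume $D\le\log_2n$. For larger $D$, the construction for $\lfloor\log_2n\rfloor$ already gives $\Omega(n)$. Throughout, $D_0$ is sufficiently large, and
$$r=\lfloor\tfrac13\log_2D\rfloor,\qquad m=100r,\qquad\gamma=\lfloor D/(4m)\rfloor .$$
Thus $D/8\le\gamma m\le D/4$. Let $M$ be the largest multiple of $100\gamma$ with $Mm\le n/20$, so that $Mm\ge n/40$.

### 5.1 The property and its tester

A node $u$ *has a key* if there are nodes $w,y,h,h'$, with $w$ and $h'$ sinks, such that
$$N^+(u)=\{w\},\quad N^-(w)=\{u,y\},\quad N^+(y)=\{w,h\},\quad N^+(h)=\{h'\}.$$
Its key, $\operatorname{key}(u)\in\mathbb F_2^r$, consists of the last $r$ binary digits of $\deg^-(h')$.

A *checker* is a node of out-degree three with an out-neighbor of out-degree four. A checker $x$ is *satisfied* if $N^+(x)=\{x',u,u'\}$, where $x'$ points to four sinks, both $u$ and $u'$ have keys, and
$$\deg^-(x)+\sum_{v\in N^+(x')}\deg^-(v)\equiv\langle\operatorname{key}(u),\operatorname{key}(u')\rangle\pmod 2.\tag{3}$$
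The property $\mathcal P$ says that every checker is satisfied.

**Lemma 5.2.** *A network with $t$ unsatisfied checkers can be brought into $\mathcal P$ by deleting $t$ edges.*

*Proof.* From each unsatisfied checker, delete one edge to an out-neighbor of out-degree four. Out-degrees change only from three to two, so no checker is created. In-lists change only at nodes of out-degree four.

The conditions for a satisfied checker involve its own lists, out-lists of nodes whose out-degree is not three, and in-lists of sinks. None of these has changed. ∎

A crawler decides with $O(1)$ operations whether a given node is an unsatisfied checker. By Lemma 5.2, an $\epsilon$-far network has more than $\epsilon n$ of them. Examining $\lceil2/\epsilon\rceil$ random nodes proves part 1 of Theorem 5.1.

### 5.2 Two random networks

**Public data.** There are $M$ *rows*, divided into *groups* of $\gamma$ rows. There are four families of *variables*. Two *short* families have $M/100$ variables each, and two *long* families have $M/\gamma$ variables each.

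Independently for each family, assign the rows to its variables uniformly at random, subject to all variables receiving equally many rows. Let $\Gamma_j$ be the set of four variables of row $j$. For each row $j$ and each $i\le m$, draw an independent uniform vector $g_{ji}\in\mathbb F_2^r$.

**Hidden data.** Each short variable receives $m$ independent fair bits, and each long variable receives $\gamma m$. Let $a_v\in\mathbb F_2$ be the sum of the bits of $v$. Each row receives an independent uniform key $\kappa_j\in\mathbb F_2^r$ and a bit $\beta_j$:

- under **Yes**, $\beta_j=\sum_{v\in\Gamma_j}a_v$;
- under **No**, the $\beta_j$ are fair bits, independent of each other and of everything else.

In both cases, put $b_{ji}=\langle\kappa_j,g_{ji}\rangle+\beta_j$.

**The network.** Nodes are *public* unless declared *private*.

1. Each variable $v$ is a sink. Each of its bits has a private node, which points to $v$ if the bit is $1$ and has no edges otherwise.
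2. Each group has its own dictionary. For every $g\in\mathbb F_2^r$, it contains nodes with edges
$$u_g\to w_g\leftarrow y_g\to h_g\to h'_g .$$
Fewer than $2^r$ further nodes point to $h'_g$, so that $\operatorname{key}(u_g)=g$.
3. Each row $j$ has nodes with edges $u_j\to w_j\leftarrow y_j\to h_{\kappa_j}$, using the dictionary of its group. The node $y_j$ is private.
4. For each pair $(j,i)$, a node $x_{ji}$ points to $u_j$, to the node $u_{g_{ji}}$ of the group, and to a new node $x'_{ji}$. The node $x'_{ji}$ points to the four variables in $\Gamma_j$. A private node $z_{ji}$ points to $x_{ji}$ if $b_{ji}=1$ and has no edges otherwise.

A dictionary has at most $2^r(2^r+4)\le\gamma m$ nodes, so the total is at most $10Mm\le n/2$. Add isolated private nodes to reach $n$. Public nodes get fixed names. Private nodes get the remaining names through a uniformly random bijection.

Out-degrees are at most four. In-degrees are at most $101m$ at short variables, $2\gamma m$ at long variables, $\gamma m$ at the nodes $u_j$ and $u_g$, $\gamma+1$ at $h_g$, $2^r$ at $h'_g$, and two elsewhere. The network therefore lies in $\mathcal G(n,4,D)$.

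The checkers are exactly the nodes $x_{ji}$. Since $m$ is even, $\deg^-(v)\equiv a_v \pmod 2$ for every variable. Also $\deg^-(x_{ji})=b_{ji}$ and $\operatorname{key}(u_j)=\kappa_j$. Hence (3) holds at every checker under **Yes**, and the network has the property.

### 5.3 The second network is far from the property

**Lemma 5.3.** *Under **No**, with probability $1-o(1)$, the network has distance more than $n/3200$ from every network in $\mathcal P$.*

*Proof.* Let $G'\in\mathcal P$ be at distance $t$. Call $(j,i)$ *intact* if no changed edge leaves $x_{ji}$, leaves $x'_{ji}$ or enters $x_{ji}$. All but at most $2t$ pairs are intact.

In $G'$, let $a'_v$ be the parity of $\deg^-(v)$, let $\kappa'_j$ be the key of $u_j$, and let $\psi_j(g)$ be the key of the node $u_g$ in the group of row $j$. Set undefined keys to zero. For an intact pair, $x_{ji}$ is a checker of $G'$ and must be satisfied. The node $x'_{ji}$ still has out-degree four, so it plays the role of $x'$ in (3). Thus
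$$\langle\kappa_j,g_{ji}\rangle+\beta_j=\langle\kappa'_j,\psi_j(g_{ji})\rangle+\sum_{v\in\Gamma_j}a'_v.\tag{4}$$

Call $(a',\psi)$ the *environment*. Since $\psi_j$ depends only on the group of $j$, the number of environments is
$$2^{\,2M/100+2M/\gamma+r2^rM/\gamma}\le2^{0.03M}.$$
Condition on the sets $\Gamma_j$ and fix an environment. Call row $j$ *bad* if, for every $\kappa'_j$, equation (4) fails for more than $m/8$ indices $i$.

Regard both sides of (4) as functions of $g\in\mathbb F_2^r$. The left side is uniform among the $2^{r+1}$ affine functions, any two of which differ on at least half of the points. The right side ranges over at most $2^r$ functions as $\kappa'_j$ varies. Each of these is at relative distance less than $1/4$ from at most one affine function. With probability at least $1/2$, the left side is therefore at relative distance at least $1/4$ from all of them.

In that case, Hoeffding's inequality for the $m$ points $g_{ji}$ and a union bound show that the row fails to be bad with probability at most $2^re^{-m/32}\le0.2$. So the rows are bad independently, each with probability at least $0.4$. The probability of fewer than $M/5$ bad rows is at most $e^{-0.08M}$.

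By a union bound, with probability at least $1-e^{-0.05M}$ every environment has at least $M/5$ bad rows. On this event, $2t>Mm/40\ge n/1600$. ∎

### 5.4 The two networks look alike from their out-edges

Let $p=10^{-6}n^{-8/D}$, and let $S$ be a $p$-sample of the private nodes. The *view* consists of the public data and the role and out-list of each node in $S$.

Call a variable *exposed* if all its bit nodes are in $S$. Call row $j$ *open* if $y_j\in S$, or if the vectors $g_{ji}$ with $z_{ji}\in S$ are linearly dependent. A nonempty set of rows *cancels* if it uses every unexposed variable an even number of times. These notions depend only on $S$ and the public data.

**Lemma 5.4.** *Condition on $S$ and the public data. If no set of open rows cancels, the view has the same law under **Yes** and **No**.*

*Proof.* The sampled bits of the variables are independent and fair in both cases. Given them, the values $a_v$ of the unexposed variables are independent and fair. By hypothesis, the sums $\sum_{v\in\Gamma_j}a_v$ over open rows $j$ are linearly independent as forms in these values. Hence the $\beta_j$ of the open rows are conditionally independent and fair in both cases. What the view shows of an open row is a function of $(\kappa_j,\beta_j)$.

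If row $j$ is not open, the view shows only its sampled bits $b_{ji}$. Their vectors $g_{ji}$ are linearly independent and $\kappa_j$ is uniform. So these bits are independent and fair, even given all variable bits, all the $\beta$'s and all other keys. ∎

**Lemma 5.5.** *With probability at least $0.97$, no set of open rows cancels.*

*Proof.* Some long variable is exposed with probability at most $np^{D/8}\le0.01$. Short variables are exposed independently with probability $\eta=p^m$, and $\eta^2\gamma\le1$. Rows are open independently, each with probability at most
$$p+2^{-r}\big((1+p)^m-1\big)\le2p .$$
By Markov's inequality, more than $M/2$ rows are open with probability at most $0.01$.

Fix a set of $\ell\le M/2$ rows and a family of $N$ variables, each exposed independently with probability $\eta$. Suppose the rows use every unexposed variable of the family an even number of times. They can then be split into pairs that share a variable and single rows whose variables are distinct and exposed.

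Generate the assignment by placing rows one at a time in $M$ slots, of which each variable owns $M/N$. The second row of a pair joins the first with conditional probability at most $(M/N)/(M-\ell)\le2/N$. A set of $2l\le\ell$ rows has at most $\ell^l$ pairings. The probability of the event is thus at most
$$\sum_l\binom{\ell}{2l}\Big(\frac{2\ell}N\Big)^l\eta^{\ell-2l}\le\Big(\eta+\sqrt{2\ell/N}\Big)^\ell.\tag{5}$$

Apply (5) to the two short families. Apply it with $\eta=0$ to the two long families, to bound the probability that every long variable is used an even number of times. The families are independent, so all four events occur with probability at most
$$\Big(2\eta^2+\frac{400\ell}M\Big)^\ell\min\Big\{1,\frac{2\gamma\ell}M\Big\}^\ell\le\Big(\frac{404\,\ell}M\Big)^\ell .$$
These events are independent of which rows are open. Summing over all sets of rows gives
$$\sum_{1\le\ell\le M/2}\binom M\ell(2p)^\ell\Big(\frac{404\,\ell}M\Big)^\ell\le\sum_{\ell\ge1}(808ep)^\ell\le0.01 .$$
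Adding the three failure probabilities proves the lemma. ∎

*Proof of Theorem 5.1, part 2.* Consider an adaptive algorithm with $Q\le pn/4$ out-queries. Give it the public data, which determine the out-lists of all public nodes. Also tell it the role of each private node that it queries.

No edge points to a private node. Whatever the algorithm has learned, a new private name therefore has a uniformly random unused role. The roles it meets form a uniformly random sequence of distinct private nodes, independent of the public and hidden data.

There are at least $n/2$ private nodes, so $|S|\ge Q$ with probability at least $0.99$. On this event, the transcript can be generated from the view by presenting the nodes of $S$ in random order. By Lemmas 5.4 and 5.5, the acceptance probabilities under **Yes** and **No** differ by at most $0.04$. By Lemma 5.3, those of a $(1/3200)$-tester differ by at least $1/3-o(1)$. So a tester needs more than $pn/4$ queries. ∎

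**Corollary 5.6 (the threshold).** *Fix $d\ge4$, and let $D=D(n)\ge d$. The following are equivalent.*

1. *Every property of $\mathcal G(n,d,D)$ that has a constant-query tester with visible in-edges, for each $\epsilon$, has an $o(n)$-query tester with invisible in-edges, for each $\epsilon$.*
2. *$D=o(\log n)$.*

*Proof.* Theorem 4.1 shows that 2 implies 1. If 2 fails, then $n^{-8/D}$ is bounded away from zero along a subsequence, and Theorem 5.1 refutes 1. Lemmas 5.2 and 5.3 do not use the out-degree bound, so that theorem applies to every $d\ge4$. ∎

## 6. Results on the estimation of robust characteristics

The tester of Section 5 relies on a certificate that a few edge changes would destroy. A crawler that estimates a robust characteristic cannot rely on one, because it must also be accurate on every nearby network. We may then choose a convenient nearby network and simulate the crawler there.

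**Theorem 6.1.** *Fix $k$, $d$ and $\epsilon\in(0,1)$, and let $\mathcal A$ be a $k$-query crawler. For all large $n$ and every $G\in\mathcal G(n,d,n)$, using $O(k^5d^2\epsilon^{-4}\,n/\log n)$ out-queries one can compute $\hat\theta$ such that, with probability at least $0.9$,*
$$\min_{G'}\theta_{\mathcal A}(G')-\epsilon\ \le\ \hat\theta\ \le\ \max_{G'}\theta_{\mathcal A}(G')+\epsilon .$$
*Here $G'$ ranges over the networks obtained from $G$ by deleting at most $\epsilon n$ edges.*

The proof is in the appendix. We note three consequences.

**Robust characteristics.** Call $\theta(G)\in[0,1]$ *robust* if one edge change alters it by at most $C/n$, for a constant $C$. Suppose $|\theta_{\mathcal A}-\theta|\le\epsilon$ on all networks. Then $\hat\theta$ is within $(C+2)\epsilon$ of $\theta(G)$. This covers each entry of the joint in- and out-degree distribution. It also covers the number of weakly connected components per node, through the truncated search of Chazelle et al. [2005].

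**Tolerant testing.** Suppose a constant-query crawler distinguishes distance at most $\epsilon_1n$ from distance more than $\epsilon_2n$, where $\epsilon_1>0$. For any $\epsilon<\min\{\epsilon_1,1/6\}$, Theorem 6.1 gives an $(\epsilon_2+\epsilon)$-tester with $O(n/\log n)$ out-queries. A linear separation like that of Theorem 5.1 is therefore impossible for tolerantly testable properties.

**Optimality.** Valiant and Valiant [2011] proved that estimating the number of distinct values in a list of length $N$, within a small constant times $N$, requires $\Omega(N/\log N)$ queries. Take $n=2N$, and let each list entry be a node pointing to a node for its value. The fraction of nodes with in-degree zero then determines the number of distinct values. This fraction is robust, and a crawler estimates it with $O(1/\epsilon^2)$ operations. So the order $n/\log n$ cannot be improved, even for $d=1$.

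## 7. Related Work

**Sampling networks with invisible in-edges.** Ribeiro et al. [2012] and Murai et al. [2017] build an undirected graph during the crawl and estimate node label distributions from it. In-degree estimation is studied by Murai et al. [2013] and Antunes et al. [2018]. Klusowski and Wu [2018] give minimax rates for counting components of restricted classes of graphs from sampled induced subgraphs. These works treat particular statistics and sampling designs.

**Relating the two testing models.** Bender and Ron [2002] introduced the two models. Hellweg and Sohler [2012] gave sublinear out-query testers, and proved a linear lower bound for testing strong connectivity with *one-sided* error. Theorem 5.1 allows two-sided error.

Czumaj, Peng and Sohler [2016] proved the general conversion for constant in-degree by estimating the frequencies of all balls of radius $O(k)$. Theorem 4.1 weights the runs of the crawler instead, which gives the better exponent. They also observed an $n^{1-o(1)}$ lower bound when only out-degrees are bounded. Peng and Wang [2023] proved $\Omega(n^{1-1/t})$ for excluding a subgraph with $t$ source components, with a proximity parameter that shrinks as $t$ grows. In Theorem 5.1 the proximity parameter is an absolute constant. Apers et al. [2025] and Peng and Wu [2026] study quantum versions of these questions.

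**Certificates inside the input.** Hiding a short proof in the object being tested goes back to the separation of tolerant from ordinary testing by Fischer and Fortnow [2006]. See also the proofs of proximity of Gur and Rothblum [2018]. Ben-Eliezer et al. [2020] combine such proofs with secret sharing, and Bogdanov et al. [2002] use sparse linear systems for linear testing lower bounds. Section 5 draws on all of these ideas. What it adds is a way to realize them with in-degrees as small as $D$, by combining partly visible keys with variables at two scales.

**Estimating the unseen.** The scale $n/\log n$ is due to Valiant and Valiant [2011]. Analytic continuation in the sampling rate was used for one-dimensional counts by Polyanskiy, Suresh and Wu [2017], Polyanskiy and Wu [2019], and Jana, Polyanskiy and Wu [2020]. Lemma A.1 applies their idea to adaptive decision trees.

## 8. Conclusion

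We determined when invisible in-edges force a crawler to examine a constant fraction of a network with bounded out-degree. For testing, the worst-case cost is $n^{1-\Theta(1/D)}$, and it becomes linear exactly when the in-degree bound reaches order $\log n$. For estimating robust characteristics, the worst-case cost over all in-degrees is $\Theta(n/\log n)$.

Our bounds count queries and not computation, and the constants in Section 5 are large. The hard property is built for the purpose, and it would be interesting to find a naturally occurring one. We also leave open whether Theorem 6.1 holds for whole-list crawlers, which can intersect the in-lists of hubs.

## Appendix A. The estimator for arbitrary in-degrees and its statistical properties

We first prove an extrapolation lemma, and then bring an arbitrary crawler into the form that it requires.

**Lemma A.1.** *Let $f=\mathbb E_\omega f_\omega$, where each $f_\omega:2^V\to[0,1]$ has a decision tree that finds at most $K$ nodes present along any path. Suppose that, on every input, each node is probed with probability at most $\mu$ over $\omega$. Let $S$ be a $p$-sample with $p\le1/2$, and let $L>0$. Then $f(V)$ can be estimated from the values $f(X)$, $X\subseteq S$, with root mean square error*
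$$O\big(4^Ke^{-L/4}+\sqrt{K\mu}\,e^{L/p}\big).$$

*Proof.* For $|1-s|<1$, put $q=1-|1-s|$ and $\rho(s)=|s|/q\ge1$. In (2), the weight of a leaf has modulus at most $\rho(s)^Kq^{a}(1-q)^{b}$. The factor $q^a(1-q)^b$ is the probability that a $q$-sample of $J$ reaches that leaf. Hence
$$|F_J(s)|\le\rho(s)^K.\tag{6}$$

Next we bound the variance. For $u\in S$, let $\pi_u\le\mu$ be the probability that $u$ is probed when the input is a $q$-sample of $S$. Whether $u$ is probed does not depend on whether $u$ is present. So $q\sum_{u\in S}\pi_u$ is the expected number of nodes found present, which is at most $K$.

We have $F_S(s)-F_{S\setminus\{u\}}(s)=s(F^1-F^0)$, where $F^1$ and $F^0$ are the weighted sums over subsets of $S\setminus\{u\}$ with $u$ forced present and absent. Leaves that do not probe $u$ cancel in this difference. The remaining leaves contribute at most $\rho^K\pi_u$ in modulus to each of $F^1$ and $F^0$. The Efron–Stein inequality, with $|s|\le2$, gives
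$$\mathbb E|F_S(s)-F_V(ps)|^2\le\mathbb E\sum_{u\in S}|F_S(s)-F_{S\setminus\{u\}}(s)|^2\le 4|s|^2\rho^{2K}\frac{\mu K}q\le8K\mu\,\rho(s)^{2K+1}.\tag{7}$$

For $\operatorname{Re}w>1/2$,
$$\rho(1/w)=\frac{|w|+|w-1|}{2\operatorname{Re}w-1}\le\frac{|w|}{\operatorname{Re}w-1/2}.\tag{8}$$
Let $\Psi(w)=e^{L(w-1)}w^{-K-2}(w-1)^{-1}$. Since $F_V(1/w)$ is a polynomial in $1/w$, the residue theorem yields
$$f(V)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}w=1/p}-\int_{\operatorname{Re}w=3/4}\Big)F_V(1/w)\Psi(w)\,dw .$$
By (6) and (8), the second integral is $O(4^Ke^{-L/4})$.

The estimator is the real part of the first term, with $F_S(1/(pw))$ in place of $F_V(1/w)$. On that line, (8) gives $\rho(1/(pw))\le2p|w|\le|w|$, and $|w-1|\ge1$. By (7) and Minkowski's inequality, the substitution adds a root mean square error of order at most
$$\sqrt{K\mu}\,e^{L/p}\int_{\operatorname{Re}w=1/p}|w|^{-3/2}\,|dw|=O\big(\sqrt{K\mu}\,e^{L/p}\big).\qquad∎$$

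*Proof of Theorem 6.1.* Put $\delta=\epsilon/(4kd)$ and $t=\lceil(24k/(\epsilon\delta))^2\rceil$.

**Step 1: turning hubs into sinks.** Query an $n^{-1/(4k)}$-sample, and let $H$ be the set of heads of the edges found. With probability $1-o(1)$, the sample and $H$ have size $O(dn^{1-1/(4k)})$, and $H$ contains every node of in-degree above $n^{1/(2k)}$. Condition on this event, and query $H$ to learn its labels.

Let $G_1$ be $G$ without the edges that leave $H$. We have out-query access to $G_1$. From now on, in-degrees and in-neighbors refer to $G_1$.

**Step 2: rounding in-degrees.** Give each node an independent uniform $U_v\in[0,1]$. Define $\phi_v(0)=0$ and, for $x>0$,
$$\phi_v(x)=\Big\lceil(1+\delta)^{\lfloor\log_{1+\delta}x+U_v\rfloor-U_v}\Big\rceil .$$
For integer $x$ we have $x/(1+\delta)\le\phi_v(x)\le x$. Obtain $G'$ from $G_1$ by keeping a uniformly random set of $\phi_v(\deg^-(v))$ in-edges at each node $v$. Then $G'$ arises from $G$ by deleting at most $d|H|+\delta dn\le\epsilon n$ edges.

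Let $\mathcal A_1$ run $\mathcal A$ on $G_1$, but answer degree operations with $\phi_v(\deg^-(v))$. Couple this with the run of $\mathcal A$ on $G'$ by restricting the in-step orders to the kept edges. The runs agree unless $\mathcal A_1$ is shown a dropped edge. It is shown at most $kd$ edges. Given the $U_v$, each edge is dropped with probability at most $\delta$, independently of the run of $\mathcal A_1$. So the mean output of $\mathcal A_1$ is within $\epsilon/4$ of $\mathbb E\,\theta_{\mathcal A}(G')$.

**Step 3: estimating the rounded degrees.** Give every edge an independent uniform stamp in $[0,1]$. Let $\mathcal A_2$ answer a degree operation at $v$ by scanning the in-edges of $v$ in order of their stamps. If there are fewer than $t$, it applies $\phi_v$ to their number. Otherwise it returns $\phi_v(t/\tau)$, where $\tau$ is the $t$-th smallest stamp.

In the second case, put $x=\deg^-(v)$ and $Y=x\tau/t$. The stamp $\tau$ has the $\mathrm{Beta}(t,x+1-t)$ law, so $\mathbb E(Y-1)^2\le2/t$. Over $U_v$ and the stamps, the answer differs from $\phi_v(x)$ with probability at most
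$$\mathbb E\min\Big\{1,\frac{|\log Y|}{\log(1+\delta)}\Big\}\le\frac4\delta\,\mathbb E|Y-1|\le\frac6{\delta\sqrt t}.$$
This randomness is unused until the first degree operation at $v$. So the mean outputs of $\mathcal A_1$ and $\mathcal A_2$ differ by at most $6k/(\delta\sqrt t)\le\epsilon/4$.

**Step 4: running on a subset.** For $X\subseteq V$, run $\mathcal A_2$ with two changes. A read at $v\notin H$ first probes $v$, and stops with output $0$ if $v\notin X$. In-steps and degree operations probe the in-neighbors in their respective orders and skip those outside $X$.

Let $f(X)$ be the mean output. Then $f(V)$ is the mean output of $\mathcal A_2$, and $f(X)$ is determined by the out-lists of $X$ and the data from Step 1. Each run finds at most $K=kt$ nodes present.

We claim that each node is probed with probability at most $2^kn^{-1/2}$. Only nodes outside $H$ are probed. Since a node's own status does not affect whether it is probed, we may assume it lies in $X$. Call a node *touched* if it is seen, or is found present during a degree operation. A probed node of $X$ is touched, so it suffices to bound the probability of being touched.

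Fix $X$. Let $\mu_i$ be the largest probability that a given node outside $H$ is touched during the first $i$ operations, so that $\mu_0=0$. Write $\deg_X(v)=|N^-(v)\cap X|$. A node $v\in H$ is a sink, so it is seen only by a jump or by a read at an in-neighbor in $X$. During the first $i$ operations, this has probability at most $k/n+\deg_X(v)\mu_i$.

A node $u\notin H$ can be touched during the first $i+1$ operations in three ways.

- By a jump. This has probability at most $k/n$.
- By a read at one of its in-neighbors. This has probability at most $n^{1/(2k)}\mu_i$.
- By a scan at one of its at most $d$ out-neighbors $v$. For $v\notin H$, this has probability at most $\mu_i$. For $v\in H$, the node $u$ must be among the first $k$ members of $N^-(v)\cap X$ in the in-step order, or among the first $t$ in the stamp order. These orders are unused until $v$ is seen. So the probability is at most
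$$\Big(\frac kn+\deg_X(v)\mu_i\Big)\frac{k+t}{\deg_X(v)}\le(k+t)\Big(\frac kn+\mu_i\Big).$$

For large $n$, it follows that $\mu_{i+1}\le2n^{1/(2k)}\max\{\mu_i,1/n\}$. Hence $\mu_k\le2^kn^{-1/2}$, as claimed.

**Step 5: extrapolating.** Apply Lemma A.1 to a fresh sample, with $\mu=2^kn^{-1/2}$, $L=C(K+\log(1/\epsilon))$ and $p=8L/\log n$. For a large absolute constant $C$, the first error term is at most $\epsilon/20$. The second is $O(\sqrt{K2^k}\,n^{-1/8})=o(1)$. For large $n$, the estimate is therefore within $\epsilon/2$ of $f(V)$ with probability at least $0.95$.

By Steps 2 and 3, it is then within $\epsilon$ of $\mathbb E\,\theta_{\mathcal A}(G')$, which lies between the minimum and the maximum in the theorem. We give up if a sample exceeds twice its expected size, which has probability $o(1)$. Since $K=O(k^5d^2\epsilon^{-4})$, the number of out-queries is as stated. ∎
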